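# POOLING SUPPORT SIZES IN RIP CONDITIONS FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what the asymmetric restricted isometry property (ARIP) guarantees for $\ell^1$-minimization when many support sizes are used together. Given the lower constants at all sizes up to $m$ and the upper constant at size $m$, we state a condition for recovery of all $k$-sparse signals, $k\le m/2$. We prove that no condition on these data is better by more than one nonzero entry. In this range the condition contains the sharp single-size bound of Cai and Zhang, and it can exceed that bound by an arbitrarily large factor. No fixed number of support sizes can replace the full set. For Gaussian matrices with orthonormalized rows we obtain an explicit lower bound on the phase transition. As $n/N\to1$ it tends to about $0.234$, the most that the ARIP constants of these matrices can certify. The true threshold in this limit is about $0.239$.

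## 1. INTRODUCTION

A recovery condition based on the restricted isometry property (RIP) of Candès and Tao [6] begins with a choice of support size. Blanchard and Thompson [2, 3] showed that this choice matters and that small sizes need not be best. Their strongest condition in [3] uses the lower constant at *two* sizes and the upper constant at the larger one.

This suggests a question which does not appear to have been considered. How much is gained by using the lower constants at all sizes at once, and what is the best condition of this kind? We answer it in Sec. 2 and derive a phase transition curve from the answer in Sec. 3.

### 1.1 The Recovery Problem and the ARIP

Let $A$ be a real $n\times N$ matrix and let $\mathcal X^N(s)$ be the set of vectors in $\mathbb R^N$ with at most $s$ nonzero entries. We write $\mathrm{StrongEquiv}_k(A)$ if every $x\in\mathcal X^N(k)$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$. By the null space property [11, Thm. 4.5], this fails exactly when some nonzero $h\in\ker A$ and some set $T$ of $k$ indices satisfy

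$$\|h_T\|_1\ge\|h_{T^c}\|_1. \tag{1}$$

**Definition 1.1 (ARIP [1]).** *The constants $L(s)$ and $U(s)$ of support size $s$ are the least nonnegative numbers with $(1-L(s))\|x\|_2^2\le\|Ax\|_2^2\le(1+U(s))\|x\|_2^2$ on $\mathcal X^N(s)$.*

**Definition 1.2 (Profile).** *A profile of length $m$ is a list $p=(\ell_1,\dots,\ell_m;u)$ with $u\ge\ell_1\ge\dots\ge\ell_m>0$. A matrix with $N\ge m$ columns obeys $p$ if*

$$\ell_s\|x\|_2^2\le\|Ax\|_2^2\le u\|x\|_2^2\qquad\text{for all } s\le m,\ x\in\mathcal X^N(s). \tag{2}$$

Any matrix with $L(m)<1$ obeys its *ARIP profile*, $\ell_s=1-L(s)$ and $u=1+U(m)$. If only some of the $\ell_s$ are known, monotonicity supplies the others.

### 1.2 Earlier RIP Conditions

Building on the Shifting Inequality of Cai, Wang, and Xu [4], Blanchard and Thompson [3] arrived at the sufficient condition

$$L(2k)+\tfrac14\big(L(6k)+U(6k)\big)<1. \tag{3}$$

The case of a single support size $m$ has since been settled. With $\ell=1-L(m)$ and $u=1+U(m)$, the theorem of Cai and Zhang [5] gives, after rescaling, the sufficient condition

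$$\frac{u-\ell}{u+\ell}<\sqrt{1-\frac km}. \tag{4}$$

It is sharp for $m\ge4k/3$ and large $k$. Zhang and Li [16] settled smaller $m$, and R. Y. Zhang [17] extended both thresholds to the LASSO. Sufficient conditions involving two sizes also appear in [4, 18].

Closest to our approach is the work of Davies and Gribonval [7]. For matrices of unit spectral norm, they obtained tight conditions on one lower constant by passing to matrices with orthonormal rows and a one-dimensional kernel. That reduction rests on the inequality $A^TA\preceq I-hh^T$ for unit $h\in\ker A$, which is unavailable when the upper bound is known only on $m$-sparse vectors. We show that the same matrices remain extremal in that case, for all lower constants simultaneously.

### 1.3 Phase Transitions

We compare conditions as in [1, 3]. Let $n/N\to\delta\in(0,1)$ and $k/n\to\rho$, and let $A$ have i.i.d. centered Gaussian entries. A function $\rho_S(\delta)$ *bounds a region of strong equivalence* if $\mathrm{Prob}(\mathrm{StrongEquiv}_k(A))\to1$ whenever $0<\rho<\rho_S(\delta)$. We will use the following form of Gordon's escape theorem.

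**Theorem 1.3 (Gordon [12]; see also [14]).** *Let $V\subset\mathbb R^N$ be a uniformly distributed subspace of codimension $n\to\infty$, and let $E$ be a closed subset of the unit sphere. Put $w(E)=\mathbb E\max_{h\in E}\langle z,h\rangle$, where $z$ is standard Gaussian. If $\limsup w(E)/\sqrt n<1$, then $\mathrm{Prob}(V\cap E=\emptyset)\to1$.*

## 2. POOLED ARIP CONDITIONS FOR STRONG EQUIVALENCE

Fix a profile $p$ of length $m$. Call a vector $g$ with at least $m$ entries *admissible* if $\|g_S\|_2^2\le u-\ell_s$ whenever $|S|=s\le m$.

**Definition 2.1 (Pooled ARIP Function).** *For $1\le k\le m/2$, let*

$$\mu_k(p):=\frac1u\max_g\left\{\|g\|_2^2+g_m\left(\sum_{i=1}^kg_i-\sum_{i=k+1}^mg_i\right)\right\}, \tag{5}$$

*where $g$ ranges over admissible vectors with $g_1\ge\dots\ge g_m\ge0$.*

**Theorem 2.2.** *Let $p$ be a profile of length $m\ge2k$.*

*(i) If $\mu_k(p)<1$, then $\mathrm{StrongEquiv}_k(A)$ holds for every $A$ obeying $p$.*

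*(ii) If $\mu_k(p)\ge1$, then $\mathrm{StrongEquiv}_{k+1}(A)$ fails for some $A$ obeying $p$. This matrix has orthogonal rows of equal length and a one-dimensional kernel.*

Thus any condition on $p$ that guarantees $(k+1)$-sparse recovery for matrices of all dimensions must imply $\mu_k(p)<1$.

The proof uses two elementary lemmas. The first describes the matrices of [7].

**Lemma 2.3.** *Suppose $\|g\|_2^2=u$, and let the rows of $A_g$ be an orthogonal basis of $g^\perp$, each of squared length $u$. Then $\|A_g\|^2=u$, and the minimum of $\|A_gx\|_2^2$ over unit vectors supported on $S$ is $u-\|g_S\|_2^2$. In particular, $A_g$ obeys $p$ when $g$ is admissible.*

*Proof.* We have $A_g^TA_g=uI-gg^T$. $\square$

To *flatten* $g$ on $T$ means to replace each entry indexed by $T$ with $\|g_T\|_2/\sqrt{|T|}$.

**Lemma 2.4.** *Flattening on $T$ preserves $\|g\|_2$ and does not decrease $\|g_T\|_1$. For each $s$, it does not increase $\max_{|S|=s}\|g_S\|_2$.*

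*Proof.* The first claim is immediate and the second is the Cauchy–Schwarz inequality. For the third, the new vector of squared entries is an average of permutations of the old one. $\square$

For part (i) we do not partition a null vector or average sparse approximations to it. We apply Brouwer's theorem, as in the classical proof of Perron's theorem, to a soft-thresholding map. The threshold is an order statistic, a device familiar from iterative thresholding algorithms [13].

*Proof of Theorem 2.2.* (i) Suppose $A$ obeys $p$ and (1) holds. We show that $\mu_k(p)\ge1$.

We may let $T$ index the $k$ largest magnitudes of $h$. Since $\ell_m>0$, $h$ has more than $m$ nonzero entries. Deleting columns and changing their signs preserves (2), so we may assume that every entry of $h$ is positive and $N>m$. The matrix $B=uI-A^TA$ satisfies

$$Bh=uh,\qquad 0\le z^TBz\le(u-\ell_s)\|z\|_2^2\quad\text{for } z\in\mathcal X^N(s),\ s\le m. \tag{6}$$

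*Step 1: a fixed point.* Let $e$ equal $1$ on $T$ and $-1$ on $T^c$, so that $\langle e,h\rangle\ge0$. For $v\in\mathbb R^N$, let $\tau(v)$ be the positive part of the $(m-k)$th largest of the numbers $v_i$, $i\notin T$. Define the continuous map

$$F(x)=\big(Bx+\tau(Bx)\,e\big)_+,$$

with the positive part taken entrywise. On the compact simplex $\Delta=\{x\ge0:\langle x,h\rangle=1\}$,

$$\langle F(x),h\rangle\ge\langle Bx,h\rangle+\tau(Bx)\langle e,h\rangle\ge u.$$

Hence $x\mapsto F(x)/\langle F(x),h\rangle$ maps $\Delta$ continuously into itself. By Brouwer's theorem there are $x\in\Delta$ and $\kappa\ge u$ with

$$\kappa x=(v+\tau e)_+,\qquad v=Bx,\quad\tau=\tau(v). \tag{7}$$

*Step 2: admissibility.* Let $J$ index the $m-k$ largest entries of $v$ outside $T$, and put $K=T\cup J$. For $i\notin K$ we have $v_i\le\tau$, so $x$ is supported on $K$.

Since $|K|=m$, the form $B$ is positive semidefinite on vectors supported on $K$. Put $q=x^TBx\ge0$. For $S\subset K$ with $|S|=s$, the Cauchy–Schwarz inequality for this form gives $\|v_S\|_2^4=(v_S^TBx)^2\le q\,v_S^TBv_S$. By (6),

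$$\|v_S\|_2^2\le q\,(u-\ell_s). \tag{8}$$

If $q=0$, then $v_K=0$ and $\tau=0$, and (7) forces $x=0$. Therefore $q>0$. By (8), the vector $v_K/\sqrt q$ is admissible and $\|v_K\|_2^2<uq$.

*Step 3: the objective.* Taking the inner product of (7) with $v$ gives

$$uq\le\kappa q=\sum_{i\in K}v_i\,(v_i+\tau e_i)_+.$$

If $\tau=0$, the right side is at most $\|v_K\|_2^2<uq$. So $\tau>0$, which means $\tau=\min_{i\in J}v_i$. Consequently

$$uq\le\|v_K\|_2^2+\tau\big(\|v_T\|_1-\|v_J\|_1\big). \tag{9}$$

The last term must be positive, so $\|v_T\|_1>(m-k)\tau\ge k\tau$.

Flatten $v_K$ on $T$. The new entries exceed $\tau$, so the smallest entry is now $\tau$. Divide by $\sqrt q$ and sort in decreasing order. By Lem. 2.4 the resulting $g\in\mathbb R^m$ is admissible, and $g_m=\tau/\sqrt q$. Neither flattening nor replacing $T$ by the $k$ largest entries decreases the difference of $\ell^1$ norms in (9). Hence $\mu_k(p)\ge1$.

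(ii) Let $g$ attain the maximum in (5). Since $\|g\|_2^2\le u-\ell_m<u$ and $\mu_k(p)\ge1$, we have $g_m>0$. With $d=(u-\|g\|_2^2)/g_m^2$, the hypothesis reads

$$\sum_{i=1}^kg_i\ge\sum_{i=k+1}^mg_i+d\,g_m. \tag{10}$$

Append to $g$ a block of $\lfloor d\rfloor$ entries equal to $g_m$, followed by the entry $\sqrt{d-\lfloor d\rfloor}\,g_m$. The extended vector $\tilde g$ is nonincreasing, hence admissible, and $\|\tilde g\|_2^2=u$. The appended entries sum to at most $(d+1)g_m$, so by (10),

$$\sum_{i\le k+1}\tilde g_i-\sum_{i>k+1}\tilde g_i\ge2g_{k+1}-g_m>0.$$

By Lem. 2.3 and (1), $A_{\tilde g}$ is the required matrix. $\square$

**Remark 2.5.** Suppose every $\ell_s$ equals $\ell$, and let $t=m/k\ge2$. Put $X^2=\sum_{i\le k}g_i^2$ and $Y^2=(m-k)g_m^2$, with $X,Y\ge0$. Then $X^2+Y^2\le u-\ell$, and the second term in (5) is at most

$$\frac{XY}{\sqrt{t-1}}-Y^2\le\frac12\left(\sqrt{\frac t{t-1}}-1\right)(X^2+Y^2).$$

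Thus $\mu_k(p)\le\frac{u-\ell}{2u}\big(1+\sqrt{t/(t-1)}\big)$. This bound is less than $1$ exactly when (4) holds, so Thm. 2.2 contains the Cai–Zhang condition for $m\ge2k$.

### 2.1 Conditions in Closed Form

**Theorem 2.6.** *Let $p$ have length $m\ge2k$. Each of the following implies $\mu_k(p)<1$.*

*(i) The increments of the profile satisfy*

$$\sum_{s=k+1}^m\sqrt{\ell_{s-1}-\ell_s}>\sqrt{k\,(u-\ell_k)}. \tag{11}$$

*(ii) There are integers $(1+\alpha_i)k\in[k,m]$ and weights $w_i\ge0$ such that $\sum_iw_i\sqrt{(x-\alpha_i)_+}\le x$ for all $x>0$, and*

$$\sum_iw_i\sqrt{\ell_{(1+\alpha_i)k}}>\sqrt{u-\ell_k}. \tag{12}$$

Part (i) rests on a standard majorization argument. Part (ii) adapts the extreme-point proof of the Shifting Inequality [10] to several shifts.

*Proof.* Suppose $\mu_k(p)\ge1$, and take $g$ and $d$ as in (10). Define a nonincreasing step function $G$ on $(0,\infty)$. It equals $g_{k+a}$ on $(a-1,a]$ for $1\le a\le m-k$, equals $g_m$ on a further interval of length $d$, and vanishes afterwards. Admissibility and (10) give

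$$\int_a^\infty G^2\ge\ell_{k+a}\quad(a=0,\dots,m-k),\qquad\int_0^\infty G\le\sqrt{k(u-\ell_k)}. \tag{13}$$

(i) Let $\Gamma$ equal $\sqrt{\ell_{k+a-1}-\ell_{k+a}}$ on $(a-1,a]$ for $1\le a\le m-k$, and zero elsewhere. Then $\int_a^\infty\Gamma^2\le\int_a^\infty G^2$ for $a=0,\dots,m-k$. On the support of $G$, the function $1/G$ is a nonnegative combination of the indicators of these intervals $(a,\infty)$. Hence $\int\Gamma^2/G\le\int G$, and Cauchy–Schwarz gives $\int\Gamma\le\int G$. With (13), this contradicts (11).

(ii) Consider the seminorm

$$\mathcal N(H)=\sqrt k\,\sum_iw_i\Big(\int_{\alpha_ik}^\infty H^2\Big)^{1/2}.$$

The hypothesis on the weights says that $\mathcal N(H)\le\int H$ when $H$ is the indicator of an interval $(0,xk]$. Since $G$ is a nonnegative combination of such indicators, $\mathcal N(G)\le\int G$. With (13), this contradicts (12). $\square$

For the ARIP profile, (11) reads

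$$\sum_{s=k+1}^m\sqrt{L(s)-L(s-1)}>\sqrt{k\,\big(L(k)+U(m)\big)}.$$

When the sequence $u,\ell_1,\dots,\ell_m,0$ is convex, (11) is exact up to one term. To see this, let $g\in\mathbb R^{m+1}$ list the square roots of the successive drops of that sequence. It is nonincreasing and admissible, with $\|g\|_2^2=u$. After flattening $g$ on its first $k$ entries, $A_g$ obeys $p$. It fails at sparsity $k$ unless (11) holds with $\sqrt{\ell_m}$ added on the left.

Part (ii) already improves (3) using the same three constants. Take $(\alpha_1,\alpha_2)=(1,5)$ and $(w_1,w_2)=(2,\sqrt2)$. These weights are allowed: $2\sqrt{x-1}\le x$ for $x\ge1$, and for $x\ge5$ we may add $2\sqrt{x-1}\le(x+3)/2$ to $\sqrt{2(x-5)}\le(x-3)/2$. So, when $L(6k)<1$, it suffices that

$$2\sqrt{1-L(2k)}+\sqrt{2\,(1-L(6k))}>\sqrt{L(2k)+U(6k)}. \tag{14}$$

Condition (3) is the stronger requirement $2\sqrt{1-L(2k)}>\sqrt{L(6k)+U(6k)}$. For example, $L(2k)=0.88$, $L(6k)=0.96$, $U(6k)=0$ satisfy (14), while (3) fails and (4) fails at both sizes.

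### 2.2 The Value of Additional Support Sizes

**Corollary 2.7.** *Let $\gamma>1$, and let $\alpha_1,\dots,\alpha_j\in\frac1k\mathbb N$ satisfy $\alpha_1\ge1$ and $\alpha_{i+1}\ge\gamma^2\alpha_i$. For a profile of length $(1+\alpha_j)k$, put*

$$k_i=\frac{4\alpha_ik\,\ell_{(1+\alpha_i)k}}u,\qquad\Sigma=\sum_{i=1}^j\sqrt{k_i/k}.$$

*(i) If $\Sigma>\frac{\gamma+1}{\gamma-1}$, then $\mu_k(p)<1$.*

*(ii) If $\Sigma^2\le\frac{2\alpha_1}{2\alpha_1+1}$, then some matrix of spectral norm $\sqrt u$ satisfies the lower bounds at the $j$ sizes $(1+\alpha_i)k$ and fails at sparsity $k$.*

*Proof.* (i) In the sum $\sum_i2\sqrt{\alpha_i(x-\alpha_i)_+}$, the last nonzero term is at most $x$. The term $r$ places before it is at most $2\gamma^{-r}x$. The sum is therefore at most $\frac{\gamma+1}{\gamma-1}x$, and Thm. 2.6(ii) applies with $w_i=2\frac{\gamma-1}{\gamma+1}\sqrt{\alpha_i}$.

(ii) Write $a_i=\alpha_ik$ and let $f=\sum_i\sqrt{\ell_{k+a_i}/a_i}\;\mathbf 1_{\{1,\dots,2a_i\}}$. Then

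$$\|f\|_1=\Sigma\sqrt{ku},\qquad\|f\|_\infty\le\frac{\|f\|_1}{2a_1},\qquad\|f\|_2^2\le\frac{\Sigma^2u}{2\alpha_1}\le(1-\Sigma^2)u.$$

Form $g$ by placing $k$ equal positive entries before $f$, chosen so that $\|g\|_2^2=u$. These entries sum to at least $\Sigma\sqrt{ku}=\|f\|_1$, so $g$ is nonincreasing and satisfies (1). Removing its $k+a_i$ largest entries leaves squared norm at least $\ell_{k+a_i}$. Now apply Lem. 2.3. $\square$

Used with the $i$th lower bound and $u$, condition (4) certifies only sparsities below $(1+1/\alpha_i)k_i$. For large, widely separated sizes, Cor. 2.7 places the joint threshold at

$$\sqrt k\approx\sqrt{k_1}+\dots+\sqrt{k_j}.$$

So $j$ support sizes can be worth a factor approaching $j^2$ over the best one among them. The next result shows that no fixed number of sizes is enough, even if they are chosen after seeing the matrix.

**Corollary 2.8.** *For all $j,k\ge1$ there is a matrix $A$ with orthonormal rows such that:*

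*(i) its ARIP profile satisfies (11), and so certifies $k$-sparse recovery;*

*(ii) for any $j$ support sizes, some matrix with orthonormal rows has lower constants no larger than those of $A$ at these sizes, yet fails to recover a $1$-sparse vector.*

*Proof.* Let $\eta=1/(8j^2)$. Let $g\in\mathbb R^N$ be the positive unit vector with $g_s^2=\eta/(s(s-1))$ for $s\ge2$, and put $A=A_g$. By Lem. 2.3, $U(s)=0$ and $1-L(s)=\eta(1/s-1/N)$. With $m=N-1$, the left side of (11) is at least $\sqrt\eta\sum_{s=k+1}^{N-1}1/s$. This exceeds $\sqrt k$ for large $N$, proving (i).

Given sizes $s_1,\dots,s_j$, let $f=\sum_i(\sqrt\eta/s_i)\,\mathbf 1_{\{1,\dots,2s_i\}}$, so that $\|f\|_2^2\le\|f\|_1^2=1/2$. Add one positive entry to obtain a unit vector $g'$. That entry is at least $\|f\|_1$, so $A_{g'}$ fails at sparsity $1$. Removing any $s_i$ entries of $g'$ leaves squared norm at least $\eta/s_i$, and (ii) follows from Lem. 2.3. $\square$

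## 3. THE POOLED REGION OF STRONG EQUIVALENCE

Let $A$ be Gaussian. Recovery depends only on $\ker A$, so we may test our conditions on $Q=(AA^T)^{-1/2}A$, which has orthonormal rows and the same kernel. For a standard normal $Z$, define $\zeta(\sigma)$ by $\mathrm{Prob}(|Z|>\zeta(\sigma))=\sigma$, and set

$$W(\sigma)=\int_0^\sigma\zeta^2,\qquad\omega(\sigma)=\arcsin\sqrt{W(\sigma)},\qquad\theta=\arcsin\sqrt\delta.$$

**Definition 3.1 (Pooled Region).** *Let $\sigma_*$ solve $W(\sigma_*)=\delta$, and let $\lambda(\sigma)=\sin^2(\theta-\omega(\sigma))$ on $[0,\sigma_*]$. Let $u_\delta=4\delta(1-\delta)$ for $\delta\le1/2$ and $u_\delta=1$ otherwise. For $0<\delta\rho<\sigma_*$, put*

$$\mu^{pool}(\delta,\rho):=\frac{\sqrt{\delta\rho\,\big(u_\delta-\lambda(\delta\rho)\big)}}{\int_{\delta\rho}^{\sigma_*}\sqrt{-\lambda'}},$$

*and let $\rho_S^{pool}(\delta)$ solve $\mu^{pool}(\delta,\rho)=1$.*

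The solution is unique because $\mu^{pool}$ increases continuously and strictly in $\rho$ from $0$ to $\infty$.

**Theorem 3.2.** *Let $\rho_1\approx0.234$ be the solution of $\sqrt{\rho\,W(\rho)}=\int_\rho^1\zeta$.*

*(i) The function $\rho_S^{pool}(\delta)$ bounds a region of strong equivalence for $0<\delta<1$.*

*(ii) Suppose $\delta\rho>\rho_1$. With probability tending to $1$, some $(N-1)\times N$ matrix fails at sparsity $k$ although its lower and upper ARIP constants are at most those of $Q$ at every support size.*

*(iii) As $\delta\to1$, $\rho_S^{pool}(\delta)\to\rho_1$.*

We first bound the constants of $Q$. This is a routine use of Thm. 1.3; related bounds for $A$ itself appear in [15].

**Lemma 3.3.** *Fix $\sigma\in(0,1)$ and $\varepsilon>0$, and write $\omega=\omega(\sigma)$. With probability tending to $1$, every unit $x\in\mathcal X^N(\lfloor\sigma N\rfloor)$ satisfies*

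$$\sin^2\big((\theta-\omega)_+\big)-\varepsilon\le\|Qx\|_2^2\le\sin^2\big(\min\{\theta+\omega,\pi/2\}\big)+\varepsilon.$$

*Proof.* For the lower bound we may assume $\omega<\theta$. Take $0<\varphi<\theta-\omega$, and let $E$ consist of the unit vectors within angle $\varphi$ of $\mathcal X^N(\lfloor\sigma N\rfloor)$.

By the law of large numbers, the angle between a standard Gaussian vector and $\mathcal X^N(\lfloor\sigma N\rfloor)$ tends to $\pi/2-\omega$ in probability. The triangle inequality for angles then gives $w(E)\le(\sin(\omega+\varphi)+o(1))\sqrt N$. Since $\sin(\omega+\varphi)<\sqrt\delta$, Thm. 1.3 shows that $\ker A$ misses $E$ with probability tending to $1$. On that event, $\|Qx\|_2=\mathrm{dist}(x,\ker A)\ge\sin\varphi$. Taking $\varphi$ close to $\theta-\omega$ proves the lower bound.

For the upper bound, apply the same argument to the row space of $A$. Its squared distance from $x$ is $1-\|Qx\|_2^2$, and $\theta$ is replaced by $\pi/2-\theta$. $\square$

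*Proof of Theorem 3.2.* (i) Let $\sigma=\delta\rho$ with $\mu^{pool}(\delta,\rho)<1$. We have $\lambda=\phi\circ W$, where

$$\phi(x)=\delta+(1-2\delta)x-2\sqrt{\delta(1-\delta)x(1-x)}. \tag{15}$$

The function $\phi$ is convex and decreasing on $[0,\delta]$ and $W$ is concave, so $\lambda$ is convex. Since $\lambda(0)=\delta\le u_\delta$, it follows that $-\lambda'\le(u_\delta-\lambda(\sigma))/\sigma$ on $[\sigma,\sigma_*]$. Thus $1>\mu^{pool}\ge\sigma/(\sigma_*-\sigma)$, which gives $\sigma_*>2\sigma$.

We may therefore choose $b\in(2\sigma,\sigma_*)$ and $0<\varepsilon<\lambda(b)$ with

$$\int_\sigma^b\sqrt{-\lambda'}>\sqrt{\sigma\big(u_\delta-\lambda(\sigma)+2\varepsilon\big)}. \tag{16}$$

Let $m=\lfloor bN\rfloor$, so that $m\ge2k$ for large $N$. Partition $[0,b]$ into finitely many intervals on which $\lambda$ varies by less than $\varepsilon/2$. Apply Lem. 3.3 with $\varepsilon/2$ at each right endpoint. With probability tending to $1$, $Q$ then obeys the profile $\ell_s=\lambda(s/N)-\varepsilon$, $u=u_\delta+\varepsilon$. By Cauchy–Schwarz on each interval of length $1/N$,

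$$\sum_{s=k+1}^m\sqrt{\ell_{s-1}-\ell_s}\ge\sqrt N\int_{k/N}^{m/N}\sqrt{-\lambda'}.$$

So (16) gives (11) for large $N$, and Thms. 2.6 and 2.2 apply.

(ii) Again write $\sigma=\delta\rho$. Let $h$ be a uniformly random unit vector in $\ker A$. By rotation invariance it is uniform on the sphere. Since $Q^TQ\preceq I-hh^T$, the constant $L(s)$ of $Q$ is at least $\max_{|S|=s}\|h_S\|_2^2$.

Flatten $h$ on the set $T$ of its $k$ largest magnitudes to obtain $g$. By Lems. 2.3 and 2.4, the lower constants of $A_g$ are at most those of $Q$, and the upper constants of both vanish. In probability,

$$N^{-1/2}\|g_T\|_1\to\sqrt{\sigma W(\sigma)},\qquad N^{-1/2}\|g_{T^c}\|_1\to\int_\sigma^1\zeta.$$

For $\sigma>\rho_1$ the first limit is larger, so $g$ satisfies (1) with probability tending to $1$.

(iii) For $\delta\ge1/2$, the profile used in (i) has $u\ge1$. The matrix $A_g$ of (ii) therefore obeys it whenever $Q$ does, which forces $\delta\rho_S^{pool}(\delta)\le\rho_1$.

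Conversely, as $\delta\to1$ we have $\sigma_*\to1$, and (15) gives $\lambda\to1-W$ and $-\lambda'\to\zeta^2$ pointwise on $(0,1)$. By Fatou's lemma, $\limsup_{\delta\to1}\mu^{pool}(\delta,\sigma/\delta)<1$ for every $\sigma<\rho_1$. $\square$

Table 1 separates the effect of pooling from that of orthonormalizing the rows. The middle three rows are rounded numerical evaluations of the stated formulas, and no proof depends on them.

| Analysis | $\delta=1/2$ | $\delta\to1$ |
|---|---|---|
| Condition (3), as reported in [3] | 0.005 | |
| Condition (4) at its best size, for $A$, with the bounds of [1] | 0.014 | |
| Condition (4) at its best size, for $Q$, with Lem. 3.3 | 0.022 | 0.176 |
| $\rho_S^{pool}(\delta)$ | 0.033 | 0.234 |
| Direct analyses without the RIP | 0.09 [8] | 0.239 [9] |

Table 1: *Values of $\rho$ below which strong equivalence is guaranteed.*

At $n/N=1/2$, the requirement $n>198k$ of [3] falls to about $30k$, while the polytope analysis gives about $11k$. As $\delta\to1$, Thm. 3.2 determines exactly how far the ARIP constants of $Q$ can be pushed. The answer lies about 2% below the sharp threshold of Dwork, McSherry, and Talwar [9].

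We do not claim that $\rho_S^{pool}$ is the highest RIP curve for small $\delta$, where Lem. 3.3 is weaker than the bounds of [1]. Those bounds can be inserted in Thm. 2.2 instead. That theorem also leaves open the case $m<2k$, and the further gain available from upper constants at sizes below $m$.
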